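\documentclass{amsart}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}
\title[A short proof of data-driven stabilization]{A Short Proof of Semi-global Data-driven Stabilization of SISO Feedback Linearizable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short proof of the main theorem of Fraile, Marchi, and Tabuada~\cite{FMT}. The theorem concerns an unknown single-input single-output system that is globally feedback linearizable and whose control gain has a known sign. It states that a linear update of the input drives any compact set of initial conditions to the origin, provided that the update gain and the sampling time are small enough and that the output derivatives are estimated with a relative error of the order of the sampling time. Our proof keeps one scalar signal below a decaying exponential, using the variation of constants formula and a single step of the controller. It needs no approximate model, no Lyapunov function, and no theorem on sampled-data systems. It holds in every dimension and gives exponential convergence. We also observe that the least-squares estimator proposed in~\cite{FMT} need not have the accuracy that the theorem requires, and we extend the proof to this estimator under a smaller update gain.
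\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivation}
This paper was prompted by the contrast between the controller of Fraile, Marchi, and Tabuada~\cite{FMT} and its analysis. The controller, a variant of the intelligent PID controllers of Fliess and Join~\cite{FJ09,FJ13}, fits in one line. At each sampling instant it corrects the input in proportion to the gap between the desired and the estimated value of the highest output derivative. The main theorem of~\cite{FMT}, Theorem~8.1, says that under fast sampling, a small gain, and accurate estimates, this rule stabilizes an unknown feedback linearizable system from any compact set of initial conditions.

The original proof is written for dimension two and has several stages. It bounds a Taylor remainder, builds a family of approximate discrete-time models, and finds a quadratic Lyapunov function for them. It then establishes the existence of solutions during and after the initial transient, and combines three estimates of Lyapunov differences. Finally, it uses a theorem of~\cite{NTS99} to pass from the sampling instants to continuous time. We show that these stages can be avoided.

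\subsection{Contribution}
Our main contribution is a short and self-contained proof of~\cite[Theorem~8.1]{FMT}, under the same assumptions and in any dimension. The theorem is restated, with an exponential rate, as Theorem~\ref{Theorem1}.

Let $T$ be the sampling time and let $e_u$ be the gap between the desired and the true value of the highest output derivative. The proof follows the closed loop up to the first time at which $|e_u|$ reaches a decaying exponential $r$, and makes two observations:
\begin{enumerate}
\item The plant is \emph{exactly} a stable linear system driven by $e_u$. As long as $|e_u|<r$, the state and its velocity are therefore of order $r$.
\item At a frozen state and with exact estimates, one update of the input multiplies $|e_u|$ by at most some $q<1$. By the first observation, the motion of the state and the estimation error only add terms of order $Tr$.
\end{enumerate}
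Thus $|e_u|\le (q+O(T))r<r$, and the exponential is never reached. Since the plant is never discretized, there is no discretization error to control. Existence of solutions, boundedness, convergence, and the behavior between samples all come from this one inequality.

Three complements reuse the argument, and none is needed for the main proof. Proposition~\ref{Prop:Gain} enlarges the range of admissible update gains. Theorem~\ref{Theorem2} allows measurement noise bounded by a small multiple of $T^n$, where $n$ is the dimension. Theorem~\ref{Theorem3} treats the least-squares estimator of~\cite{FMT}. That estimator is asserted there to satisfy the hypothesis of the main theorem, but Remark~\ref{Rem:LS} shows that it can fail to do so. We prove that the conclusion nevertheless holds when the update gain is small enough.

As in~\cite{FMT}, the thresholds on the gain and on the sampling time depend on the unknown plant. We do not treat the nonlinear virtual inputs of~\cite[Lemma~8.2]{FMT}.

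\subsection{Related work}
The controller, the error $e_u$, and its contraction factor all come from~\cite{FMT}, which contains the only earlier proof of the theorem known to us. That proof follows the approximate-model framework of Ne\v{s}i\'c and co-workers~\cite{AN04,NT04}, as does the preceding note~\cite{TF19} on a controller with parameter estimation. Recently, Belhadjoudja~\cite{B26} obtained exact stability conditions for the sampled intelligent proportional controller on first-order linear plants. His fast-sampling condition is the counterpart of the condition $0<\gamma\beta<2$ below.

Vallarella and Haimovich~\cite{VH22} deduce the stability of a sampled-data loop from that of its continuous-time limit. Their result does not apply directly here, since the input can change by an amount of order one in a single period. In continuous time, solving for the linearizing input through fast controller dynamics is the dynamic inversion method of Hovakimyan, Lavretsky, and Sasane~\cite{HLS07}.

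The technique we use is classical. Comparison with an exponential at a first crossing time is the usual proof of Halanay's inequality~\cite{Halanay}. Confining an error to a shrinking envelope, and deducing bounds on the other signals from it, is standard in funnel control~\cite{BIR23}, including its sampled-data version~\cite{Lanza}. Here the envelope appears only in the analysis. The two observations above can also be read as a small-gain argument; see~\cite{KJ} for a general small-gain theorem covering sampled-data systems, which we do not use. What we add is that this elementary technique suffices for the theorem of~\cite{FMT}.

\section{Notation}
\subsection{Miscellanea}
We write $\N=\{0,1,2,\hdots\}$, and $\norm{\cdot}$ for the Euclidean norm and the matrix norm it induces. The symbol $L_fh$ stands for the Lie derivative of $h$ along $f$. We will repeatedly use the fact that a smooth function on a Euclidean space is Lipschitz on bounded sets.

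\subsection{Big O notation}
Sampling times satisfy $0<T\le 1$. The equality $a=O(s)$ means that $\norm{a}$ is at most a constant times $s$ for all sufficiently small $T$. The constant and the threshold on $T$ may depend on the plant, the estimation technique, the design parameters $K$, $\gamma$, $m$, and the sets $\mathcal{S}$ and $\mathcal{U}$ introduced below. They never depend on $T$, on time, on the particular trajectory, or on the noise.

\section{Models}
\label{Sec:Models}
The plant has state $x\in\R^n$, input $u\in\R$, output $y\in\R$, and measurement noise $d\in\R$:
\begin{equation}
\label{Plant}
\dot{x}=f(x)+g(x)u,\qquad y=h(x)+d.
\end{equation}
We work under the standing assumptions of~\cite{FMT}. The functions $f$, $g$, and $h$ are smooth and unknown, $h$ has relative degree $n$, and $L_gL_f^{n-1}h>0$. The map $\Psi=(h,L_fh,\hdots,L_f^{n-1}h)$ is a diffeomorphism of $\R^n$ with $\Psi(0)=0$.\footnote{This is the meaning of feedback linearizability in~\cite{FMT}. It is used in Section~3 of that paper to define $\alpha$ and $\beta$, and it is stated at the start of the proof of Theorem~8.1.} In the coordinates $z=\Psi(x)$ the plant reads:
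\begin{equation}
\label{NormalForm}
\dot{z}=Az+Bw,\qquad w=\alpha(z)+\beta(z)u,\qquad y=z_1+d.
\end{equation}
Here $Az=(z_2,\hdots,z_n,0)$, $B=(0,\hdots,0,1)$, and the functions $\alpha=L_f^nh\circ\Psi^{-1}$ and $\beta=L_gL_f^{n-1}h\circ\Psi^{-1}>0$ are smooth. The signal $w$ is the $n$th derivative of $z_1$; for $n=2$ it is called $z_3$ in~\cite{FMT}. The input that holds the plant at the origin is $u_\infty=-\alpha(0)/\beta(0)$.

The input is held between samples: $u(t)=u_k$ for $t\in[kT,(k+1)T[$ and $k\in\N$. We denote by $\overline{d}$ a bound on the noise samples $|d(kT)|$, with $\overline{d}=0$ when there is no noise.

\section{State estimation}
\label{Sec:StateEstimation}
From some step $m\in\N$ onwards, an estimator supplies estimates $\widehat{z}(k)$ of $z(kT)$ and $\widehat{w}(k)$ of $w(kT)$. Its error and its window are:
$$e_z(k)=\big(z(kT)-\widehat{z}(k),\,w(kT)-\widehat{w}(k)\big),\qquad I_k=[(k-m)T,kT].$$
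The main theorem applies to any estimation technique with the following property. For each compact set $\mathcal{D}\subset\R^{n+1}$ there is a constant $M$ such that, for all sufficiently small $T$ and all $k\ge m$:
\begin{equation}
\label{EstimationError}
\norm{e_z(k)}\le MT\sup_{t\in I_k}\norm{(z(t),u(t)-u_\infty)}+M\,\overline{d}\,T^{-n},
\end{equation}
provided that $(z,u)$ has remained in $\mathcal{D}$ on $[0,kT]$. This is hypothesis~(6.6) of~\cite{FMT} when $\overline{d}=0$, and~(6.7) otherwise. The supremum only weakens those hypotheses, which use the value of $(z,u)$ at a single instant.

The rest of this section concerns one particular estimator and is needed only for Theorem~\ref{Theorem3}. Let $m\ge n$, let $p$ be the polynomial of degree at most $n$ that fits the $m+1$ samples of $y$ in $I_k$ in the least-squares sense, and set:
\begin{equation}
\label{LeastSquares}
\big(\widehat{z}(k),\widehat{w}(k)\big)=\big(p(kT),\dot{p}(kT),\hdots,p^{(n)}(kT)\big).
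\end{equation}
This is the estimator~(6.5) of~\cite{FMT} with $\rho=m+1$, since the observability matrix used there has rows $(1,-jT,\hdots,(-jT)^n/n!)$, $j=0,\hdots,m$.

\begin{proposition}
\label{Prop:LS}
There is a constant $C_0\ge 1$, depending only on $n$ and $m$, such that the estimator~\eqref{LeastSquares} satisfies:
$$\norm{e_z(k)}\le C_0\big(\omega_k+\overline{d}\,T^{-n}\big),\qquad \omega_k=\sup_{t\in I_k}|w(t)-w(kT)|.$$
\end{proposition}

\begin{proof}
Let $P$ be the polynomial of degree at most $n$ whose derivatives of orders $0,\hdots,n$ at $kT$ are the entries of $(z(kT),w(kT))$. Integrating $w-w(kT)$ $n$ times from $kT$ gives $|z_1-P|\le (mT)^n\omega_k$ on $I_k$. The samples of $y-P$ in $I_k$ are thus bounded by $(mT)^n\omega_k+\overline{d}$, and their least-squares fit is $p-P$. In the variable $s=t/T-k$ the nodes are $-m,\hdots,0$, so the coefficients of the fit are obtained from the samples by a linear map that depends only on $n$ and $m$. The coefficient of $s^i$ is $-T^i/i!$ times entry $i+1$ of $e_z(k)$. The result follows from $T^{-i}\le T^{-n}$.
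\end{proof}

\section{Controller design}
\label{Sec:ControllerDesign}
Choose a row vector $K$ for which $H=A+BK$ is Hurwitz, and fix $c,\lambda>0$ with:
\begin{equation}
\label{Hurwitz}
\norm{\ee^{Ht}}\le c\,\ee^{-2\lambda t},\qquad t\ge 0.
\end{equation}
The controller of~\cite{FMT}, with update gain $\gamma>0$, is:
\begin{equation}
\label{Controller}
u_{k+1}=u_k+\gamma\big(K\widehat{z}(k)-\widehat{w}(k)\big),\qquad k\ge m.
\end{equation}
The initial inputs $u_0,\hdots,u_m$ are arbitrary elements of a fixed compact set $\mathcal{U}\subset\R$. The input error is:
$$e_u(t)=E(z(t),u(t)),\qquad E(z,u)=Kz-\alpha(z)-\beta(z)u.$$
We consider it at all times, and not only at the sampling instants. It is continuous from the right.

The analysis rests on two exact rewritings. Since $w=Kz-e_u$, the plant~\eqref{NormalForm} can be written as:
\begin{equation}
\label{Flow}
\dot{z}=Hz-Be_u,\qquad u=\frac{Kz-\alpha(z)-e_u}{\beta(z)}.
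\end{equation}
Next, let $\beta_k=\beta(z(kT))$ and $\delta_k=K\widehat{z}(k)-\widehat{w}(k)-e_u(kT)$. The controller~\eqref{Controller} becomes:
\begin{equation}
\label{Increment}
u_{k+1}-u_k=\gamma\big(e_u(kT)+\delta_k\big),\qquad |\delta_k|\le(1+\norm{K})\norm{e_z(k)},
\end{equation}
and, because $E$ is affine in $u$, this gives:
\begin{equation}
\label{Update}
E(z(kT),u_{k+1})=(1-\gamma\beta_k)\,e_u(kT)-\gamma\beta_k\delta_k.
\end{equation}

\section{Main results}
\label{Sec:Main}

\subsection{The noise-free scenario}
We begin with the main theorem. The proofs of the results in this section are collected in the Appendix.

\begin{theorem}
\label{Theorem1}
Let the system~\eqref{Plant} satisfy the assumptions of Section~\ref{Sec:Models} with $d=0$, and let it be controlled by~\eqref{Controller} using estimates that satisfy~\eqref{EstimationError}. For every compact set $\mathcal{S}\subset\R^n$ there is a closed ball $\mathcal{B}\subset\R^n$ with the following property. If $0<\gamma\beta<2$ on $\mathcal{B}$, then there exist $T^*,b>0$ such that, for all $T\in\,]0,T^*]$ and $x(0)\in\mathcal{S}$, the closed-loop solution exists for all $t\ge 0$ and satisfies:
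$$\norm{x(t)}+|u(t)-u_\infty|+|e_u(t)|\le b\,\ee^{-\lambda t},\qquad \norm{(\widehat{z}(k),\widehat{w}(k))}\le b\,\ee^{-\lambda kT},$$
for all $t\ge 0$ and $k\ge m$. In particular, the state, the input error, and the estimates are bounded by $b$, and $\lim_{t\to\infty}x(t)=0$.
\end{theorem}

The last sentence is the conclusion of~\cite[Theorem~8.1]{FMT}. The ball does not depend on $\gamma$, so the theorem covers every sufficiently small gain, as required in~\cite{FMT}. It also covers every $\gamma<2/\sup\beta$ when $\beta$ is bounded. The ball can in fact be replaced with the set visited by the ideal closed loop $\dot{z}=Hz$.

\begin{proposition}
\label{Prop:Gain}
In Theorem~\ref{Theorem1} it suffices that $0<\gamma\beta<2$ on the closure $\Omega$ of the bounded set $\{\ee^{Ht}\Psi(x)\,:\,x\in\mathcal{S},\ t\ge 0\}$.
\end{proposition}

For comparison, the proof in~\cite{FMT} asks for $\gamma\beta\le 1$ on a sub-level set of a Lyapunov function for $H$. That set contains $\Psi(\mathcal{S})$ and therefore contains $\Omega$.

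\subsection{The noisy scenario}
Measurement noise adds a constant to the exponential bound.

\begin{theorem}
\label{Theorem2}
Keep the assumptions of Theorem~\ref{Theorem1}, including $0<\gamma\beta<2$ on $\mathcal{B}$, but allow $d\ne 0$. There exist $T^*,b,b_1>0$ such that, for all $T\in\,]0,T^*]$, $x(0)\in\mathcal{S}$, and $\overline{d}\le b_1T^n$, the closed-loop solution exists for all $t\ge 0$ and satisfies:
\begin{align*}
\norm{x(t)}+|u(t)-u_\infty|+|e_u(t)|&\le b\big(\ee^{-\lambda t}+\overline{d}\,T^{-n}\big),&& t\ge 0,\\
\norm{(\widehat{z}(k),\widehat{w}(k))}&\le b\big(\ee^{-\lambda kT}+\overline{d}\,T^{-n}\big),&& k\ge m.
\end{align*}
\end{theorem}

This corresponds to~\cite[Theorem~8.3]{FMT}. The noise threshold is stated there as independent of $T$, but the threshold obtained in its proof carries the factor $T^n$. We prove only the version with this factor.

\subsection{The least-squares estimator}
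The preceding theorems assume~\eqref{EstimationError}. The estimator~\eqref{LeastSquares} can violate this assumption because the input changes within its window.\footnote{The earlier note~\cite{TF19} samples the output several times during each period of constant input, which avoids this difficulty.}

\begin{remark}
\label{Rem:LS}
Take the double integrator, i.e., $n=2$, $\alpha=0$, $\beta=1$, with $d=0$ and $m=2$. Then $\widehat{w}(k)$ is a second difference quotient of $y$ and equals $(u_{k-1}+u_{k-2})/2$. Let $z(0)=(1,0)$ and $u_0=u_1=u_2=0$, and set $a=\gamma K_1$, which is nonzero because $H$ is Hurwitz. Since $y=1$ on $[0,3T]$, we get $u_3=a$, $u_4=2a$, and $\widehat{w}(4)=a/2$. However, $w$ equals $a$ just before $4T$ and $2a$ at $4T$. With either value, the estimation error does not tend to zero with $T$.
\end{remark}

The conclusions can still be recovered, since the proof only needs $|\delta_k|$ to be a small enough fraction of the envelope.

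\begin{theorem}
\label{Theorem3}
Let the system~\eqref{Plant} satisfy the assumptions of Section~\ref{Sec:Models}, and let it be controlled by~\eqref{Controller} using the estimator~\eqref{LeastSquares} with $m\ge n$. For every compact set $\mathcal{S}\subset\R^n$ there exists $\gamma^*>0$ such that the conclusion of Theorem~\ref{Theorem2} holds for each $\gamma\in\,]0,\gamma^*]$. In particular, the conclusion of Theorem~\ref{Theorem1} holds when $d=0$.
\end{theorem}

\begin{remark}
A smaller gain is needed here: even $\gamma\beta<1$ is not enough. For the plant and estimator of Remark~\ref{Rem:LS}, the closed loop is linear in $(z(kT),u_k,u_{k-1},u_{k-2})$. As $T\to 0$, its characteristic polynomial tends to $(s-1)^2(s^3-s^2+\gamma s/2+\gamma/2)$. For $\gamma=0.9$ the cubic changes sign on $]-0.45,0[$ and the product of its roots is $-0.45$. One root therefore lies outside the unit circle, and the loop is unstable for all small $T$.
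\end{remark}

\section{Conclusions}
The stabilization theorem of~\cite{FMT} follows from two facts: the plant is a stable linear system driven by the input error, and each update contracts that error. Changing the envelope in the same proof gives a larger range of gains and robustness to small noise, and one further induction covers the least-squares estimator. We have not tried to optimize the gain $\gamma^*$ for that estimator. Finding its best value as a function of the window length would clarify the cost of averaging noise over more samples.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Theorem~\ref{Theorem1}]
Let $R_0$ be the maximum of $\norm{z}+|E(z,u)|$ on $\Psi(\mathcal{S})\times\mathcal{U}$. Fix any $R>R_0$ and set:
$$r(t)=R\,\ee^{-\lambda t},\qquad \kappa=c\,(1+1/\lambda),\qquad \mathcal{B}=\{z\,:\,\norm{z}\le\kappa R\}.$$
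The assumption on $\gamma$ gives $q=\max_{\mathcal{B}}|1-\gamma\beta|<1$. Let $[0,\tau[$ be the largest interval on which the solution exists and satisfies $|e_u(t)|<r(t)$. We have $\tau>0$ because $R>R_0$, and we will show that $\tau=\infty$.

\textbf{The input error bounds the other signals:} for $t<\tau$, variation of constants in~\eqref{Flow} and the bound~\eqref{Hurwitz} give:
\begin{equation}
\label{Variation}
\norm{z(t)}\le c\,\ee^{-2\lambda t}R_0+c\int_0^t\ee^{-2\lambda(t-s)}r(s)\,ds\le\kappa\, r(t).
\end{equation}
Hence $(z,u)$ stays in the compact set $\mathcal{D}=\{(z,u):z\in\mathcal{B},\ |E(z,u)|\le R\}$. By~\eqref{Flow}, $\dot{z}$ and $u-u_\infty$ are smooth functions of $(z,e_u)$ that vanish at the origin. Therefore:
\begin{equation}
\label{Signals}
\big(z(t),\,\dot{z}(t),\,u(t)-u_\infty\big)=O(r(t)),\qquad t<\tau.
\end{equation}

\textbf{The input error stays below $r$:} suppose that $\tau<\infty$. Since $z$ is bounded, the solution extends beyond $\tau$. Since $e_u$ is continuous from the right, maximality of $\tau$ forces $|e_u(\tau)|\ge r(\tau)$.

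If $\tau<(m+1)T$, then $u(\tau)\in\mathcal{U}$, and $z(\tau)-z(0)=O(T)$ by~\eqref{Signals}. Thus $|e_u(\tau)|\le R_0+O(T)$, whereas $r(\tau)=R+O(T)$.

Otherwise $\tau\in[(k+1)T,(k+2)T[$ for some $k\ge m$, and $e_u(\tau)=E(z(\tau),u_{k+1})$. On $[(k-m)T,\tau]$ we have $r(t)=(1+O(T))r(\tau)$. It then follows from~\eqref{Signals},~\eqref{EstimationError}, and~\eqref{Increment} that:
$$z(\tau)-z(kT)=O(Tr(\tau)),\qquad \delta_k=O(Tr(\tau)),\qquad u_{k+1}=O(1).$$
Replacing $z(\tau)$ with $z(kT)$ in $E(z(\tau),u_{k+1})$ therefore costs $O(Tr(\tau))$, and~\eqref{Update} yields:
\begin{equation}
\label{OneStep}
|e_u(\tau)|\le|1-\gamma\beta_k|\,r(kT)+\gamma\beta_k|\delta_k|+O(Tr(\tau)).
\end{equation}
The right-hand side is at most $(q+O(T))\,r(\tau)$.

Recall that $R_0<R$ and $q<1$, and note that none of the constants depends on $\tau$ or on the trajectory. There is thus $T^*>0$ such that both cases give $|e_u(\tau)|<r(\tau)$ for all $T\le T^*$. This is a contradiction, so $\tau=\infty$.

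Now $|e_u|<r$ and~\eqref{Signals} hold for all $t\ge 0$. Consequently $x=\Psi^{-1}(z)$ and $w=Kz-e_u$ are $O(r(t))$, and by~\eqref{EstimationError} the estimates are $O(r(kT))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Gain}]
Choose $\varepsilon>0$ so that $\gamma\beta<2$ on the closed $\varepsilon$-neighborhood of $\Omega$. We repeat the previous proof with this neighborhood as $\mathcal{B}$ and with:
$$r(t)=\max\big\{\eta,\,R\,\ee^{-t/\sqrt{T}}\big\}\,\ee^{-\lambda t},\qquad \eta=\min\{R,\,\varepsilon\lambda/(2c)\}.$$
For $t<\tau$ and small $T$, variation of constants now gives:
$$\norm{z(t)-\ee^{Ht}z(0)}\le c\int_0^t\ee^{-2\lambda(t-s)}r(s)\,ds\le c\big(\eta/\lambda+R\sqrt{T}\big)\ee^{-\lambda t}\le\varepsilon\,\ee^{-\lambda t}.$$
Hence $z(t)\in\mathcal{B}$. Since $\eta\,\ee^{-\lambda t}\le r(t)\le R\,\ee^{-\lambda t}$, we also have $z(t)=O(r(t))$, and~\eqref{Signals} follows as before. Moreover $r(0)=R$, and $r$ changes by a factor $1+O(\sqrt{T})$ over $m+2$ periods. The two cases therefore give $|e_u(\tau)|\le(R_0/R+O(\sqrt{T}))r(\tau)$ and $|e_u(\tau)|\le(q+O(\sqrt{T}))r(\tau)$, respectively, and the proof ends in the same way.
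\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theorem2}]
For a constant $L>0$ chosen below, let $b_1=R/L$ and repeat the proof of Theorem~\ref{Theorem1} with:
\begin{equation}
\label{NoisyEnvelope}
r(t)=\max\big\{R\,\ee^{-\lambda t},\,L\,\overline{d}\,T^{-n}\big\}.
\end{equation}
This function still satisfies $r(0)=R$ and $r(t)\le r(s)\le\ee^{\lambda(t-s)}r(t)$ for $s\le t$. Hence~\eqref{Variation},~\eqref{Signals}, and the case $\tau<(m+1)T$ are unchanged. The set $\mathcal{D}$ does not depend on $L$, and so neither does the constant $M$ in~\eqref{EstimationError}. In the second case we now have:
$$|\delta_k|\le\big((1+\norm{K})M/L+O(T)\big)\,r(\tau).$$
In particular $u_{k+1}=O(1)$, so~\eqref{OneStep} remains valid. Take $L=4(1+\norm{K})M/(1-q)$. Since $\gamma\beta_k<2$, we obtain $|e_u(\tau)|\le((1+q)/2+O(T))\,r(\tau)$. Thus $\tau=\infty$ for small $T$, and all the signals in the statement are $O(r)$ as before.
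\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theorem3}]
Let $C=(1+\norm{K})C_0$, with $C_0$ from Proposition~\ref{Prop:LS}. In the proof of Theorem~\ref{Theorem1} take $R>16CR_0$, and let $\underline{\beta}$ and $\overline{\beta}$ be the minimum and maximum of $\beta$ on the resulting ball $\mathcal{B}$. Use the envelope~\eqref{NoisyEnvelope} and set:
$$L=8C,\qquad b_1=R/L,\qquad \gamma^*=1/(16\,C\,m\,\overline{\beta}).$$
The bounds~\eqref{Variation} and~\eqref{Signals} and the case $\tau<(m+1)T$ do not involve the estimator, so they still hold.

\textbf{The estimation error:} we show by induction on $k$ that, for small $T$:
\begin{equation}
\label{Half}
|\delta_k|\le(1+\norm{K})\norm{e_z(k)}\le r(kT)/2\qquad\text{whenever } mT\le kT<\tau.
\end{equation}
Assume this at all steps $j$ with $m\le j<k$, and let $t\in I_k$. Then $u(t)=u_i$ with $k-m\le i\le k$, and~\eqref{Signals} gives $z(t)-z(kT)=O(Tr(kT))$. Hence:
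$$w(t)-w(kT)=\beta_k(u_i-u_k)+O(Tr(kT)).$$
At most $m$ updates lead from $u_{\max\{i,m\}}$ to $u_k$. By~\eqref{Increment} and the induction hypothesis, each has size at most $2\gamma\, r((k-m)T)$, so:
$$\beta_k|u_{\max\{i,m\}}-u_k|\le\big(2m\gamma\overline{\beta}+O(T)\big)\,r(kT).$$
If $i<m$, we must also bound $u_i-u_m$. In this case $k<2m$, so $z(kT)-z(0)=O(T)$ and $r(kT)=R+O(T)$. Therefore:
$$\beta_k|u_i-u_m|=|E(z(kT),u_i)-E(z(kT),u_m)|\le\big(2R_0/R+O(T)\big)\,r(kT).$$
These inequalities bound $\omega_k$, and Proposition~\ref{Prop:LS} gives:
$$(1+\norm{K})\norm{e_z(k)}\le C\Big(2m\gamma\overline{\beta}+\frac{2R_0}{R}+\frac{1}{L}+O(T)\Big)r(kT)\le\Big(\frac{3}{8}+O(T)\Big)r(kT).$$
The constants do not depend on $k$, so~\eqref{Half} follows for small $T$.

\textbf{The input error stays below $r$:} suppose that $\tau\in[(k+1)T,(k+2)T[$ with $k\ge m$. By~\eqref{Half} and~\eqref{Increment} we have $u_{k+1}=O(1)$, so~\eqref{OneStep} is valid. Since $\gamma\beta_k\le 1$, it gives:
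$$|e_u(\tau)|\le\big(1-\gamma\underline{\beta}/2+O(T)\big)\,r(\tau).$$
Thus $\tau=\infty$ for small $T$. The stated bounds follow as in the proof of Theorem~\ref{Theorem1}, with~\eqref{Half} in place of~\eqref{EstimationError}.
\end{proof}

\end{document}
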